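# Sharp Bounds on the Variability of Winning Strategies for Roulette

Claude

*Autonomous unpublished manuscript*

Key words and phrases: Roulette, Kelly betting, variance of log capital, information inequality, superefficiency.

**Abstract**

We ask how far the variability of log capital can be reduced in roulette with independent spins, unknown positive cell probabilities, and payoffs that allow no sure gain. For any continuous limit on the asymptotic standard deviation, imposed uniformly on compact sets of wheels, we find the largest growth rate and attain it on all wheels with one strategy. In particular, a fraction $f$ of Kelly's standard deviation buys exactly the fraction $f$ of Kelly's growth. If uniformity is dropped and a null set of wheels is excused, full growth is possible with variance $o(n)$ after $n$ spins. A series test gives the cost: a sacrifice of order $\sqrt n\,\ln n\,(\ln\ln n)^\beta$ in expected log capital suffices if and only if $\beta>3/2$.

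## 1 Introduction and Notation.

Suppose a gambler faces a roulette wheel that may be unbalanced, and must learn its bias from the spins. Klotz [14] proved that the Bayes strategy for a Dirichlet prior attains the growth rate which Kelly (1956) obtained for known probabilities. His simulations also showed a very wide, roughly log-normal, spread of final capital. We determine how much of this spread can be removed.

For known probabilities and constant proportional bets, the exchange between growth and variability is well studied. See MacLean, Ziemba and Blazenko (1992) and Luenberger (1993). Dinis, Unterberger and Lacoste (2020) compute the efficient frontier for a horse race and bound the growth rate by a multiple of the standard deviation. The familiar rule for small advantages is that a fraction $f$ of Kelly's stakes gives about $f(2-f)$ of the growth with $f$ of the standard deviation (Thorp (2006)). For unknown probabilities, Cover and Ordentlich (1996), Despons, Peliti and Lacoste (2022), and Agrawal and Ramdas (2026) study the log capital lost by learning. We know of no earlier determination of the frontier over all strategies in this case.

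A *wheel* is a point $p$ of the open simplex $\mathcal P=\{p: p_k>0,\ \sum_{k=1}^K p_k=1\}$. Spins are independent and fall in cell $k$ with probability $p_k$. Cell $k$ pays $M_k>0$ to one, and we assume throughout that
$$\sum_{k=1}^K (M_k+1)^{-1}\ge 1 .$$
American roulette has $K=38$ and $M_k=35$.

A *bet* is a probability vector $(\gamma_0,\ldots,\gamma_K)$, where $\gamma_0$ is the share of capital withheld. It multiplies capital by $\gamma_0+(M_k+1)\gamma_k$ when cell $k$ occurs. A *strategy* chooses each bet from the earlier spins and keeps the capital $C_n$ positive. It is not told the horizon, and $n$ counts all spins, including those only watched. Put
$$L_n=\ln(C_n/C_0),\qquad m_n(p)=E_pL_n,\qquad s_n(p)=(\mathrm{Var}_pL_n)^{1/2}.$$

Let $W_k(p)$ be the factor by which Kelly's bet for $p$ multiplies capital when cell $k$ occurs. Its log return has mean and variance
$$\phi^*(p)=\sum_k p_k\ln W_k(p),\qquad \sigma^2(p)=\sum_k p_k\big(\ln W_k(p)-\phi^*(p)\big)^2 .$$
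The wheel is *favorable* if $\phi^*(p)>0$. The *regret* $R_n(p)=n\phi^*(p)-m_n(p)$ is nonnegative and nondecreasing in $n$. As in [14], a strategy is *asymptotically optimal* if $R_n(p)=o(n)$ for every wheel.

Sections 2 and 3 treat a known wheel and the moments of $C_n$. The main results are theorems 3 and 4. Theorem 3 gives the largest growth rate under a continuous, locally uniform limit on $s_n/\sqrt n$. Theorem 4 determines, among regularly growing regret bounds, those which allow $s_n=o(\sqrt n)$ on Lebesgue almost every wheel.

Both lower bounds treat $L_n/n$ as an estimator. They start from the Cramér–Rao inequality and the inequality of Hammersley (1950) and Chapman and Robbins (1951). Derumigny and Schmidt-Hieber (2023) use such inequalities to trade bias against variance. Le Cam (1953) and Bahadur (1964) confine superefficiency to a null set, but they measure error about the true value. Theorem 4 finds how large the bias must be for this conclusion to fail for the variance. Its strategy rounds an estimate to make it nearly constant, a device used by Impagliazzo, Lei, Pitassi and Sorrell (2022).

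Below, $c$ and $A$ are positive constants that may change from line to line. They may depend on the game and on the wheel, or compact set of wheels, under discussion.

## 2 Steady Play for Known $(p_1,p_2,\ldots,p_K)$.

We use Kelly's solution in the following form (see [14], section 2). For each wheel there is a number $0<\gamma_0\le1$ such that
$$W_k(p)=\max\{p_k(M_k+1),\gamma_0\},\qquad q_k=p_k/W_k(p)\ \text{ satisfies }\ \sum_kq_k=1. \tag{1}$$
Thus $p_k\le W_k(p)\le M_k+1$. Also $q_k(M_k+1)\le1$, so every bet $\gamma'$ satisfies
$$\sum_k q_k\big(\gamma'_0+(M_k+1)\gamma'_k\big)\le1. \tag{2}$$

The vector $W(p)$ is the unique maximizer of a strictly concave function over a fixed compact convex set, and so is continuous in $p$. By (1) and uniqueness, each of the conditions $\sigma(p)=0$ and $\phi^*(p)=0$ is equivalent to $W(p)=(1,\ldots,1)$. Optimality gives
$$(x-p)\cdot\ln W(p)\le\phi^*(x)-\phi^*(p)\le(x-p)\cdot\ln W(x),$$
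so $\phi^*$ is continuously differentiable, with derivative $u\cdot\ln W(p)$ in the direction $u$.

For $\sum u_k=0$ write $|u|=\sum|u_k|$ and $\|u\|_p=(\sum u_k^2/p_k)^{1/2}$. The Cauchy–Schwarz inequality gives
$$u\cdot\ln W(p)\le\sigma(p)\|u\|_p, \tag{3}$$
with equality when $u$ is a positive multiple of the vector with entries $p_k(\ln W_k(p)-\phi^*(p))$.

Our strategies are made of *sessions*. A session has a fixed bet and a *quota* $a\ge0$. Let $G_t$ be the log gain in its first $t$ spins. The gambler places the bet on spin $t$ if $G_{t-1}<at$, and otherwise sits out.

**Lemma 1** *Suppose the log return of the bet has mean $\mu$ and absolute value at most $B$. Let $w>0$, and assume $a=0$ or $\mu\ge a+w$. Then for every $t$,*
$$E(G_t-at)^2\le B^2+B^4/(2w^2).$$

Proof. If $a=0$, no bet is placed. Otherwise, induction gives $G_t\le at+B$.

For the other side, let $\xi_i$ be the log return the bet would earn on spin $i$. Let $r\le t$ be the last spin sat out, with $r=0$ if there is none. Then $G_r\ge ar$, so
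$$at-G_t\le\max_{0\le l\le t}\sum_{i=l+1}^t(a-\xi_i).$$
For $\theta=2w/B^2$, the lemma of Hoeffding (1963) gives $Ee^{\theta(a-\xi_i)}\le e^{-\theta w+\theta^2B^2/2}=1$. Reading the spins backward from $t$, the maximal inequality for nonnegative supermartingales gives $P(at-G_t\ge y)\le e^{-\theta y}$. Hence $E(at-G_t)_+^2\le2/\theta^2$. ∎

Call $J(n)\ge e$ a *cost factor* if, for large $n$, $J(n)$ is nondecreasing and $J(n)/\sqrt n$ decreases to zero. Write
$$J_j=J(2^j),\qquad w_j=2^{-j/2}J_j,\qquad V_J(n)=\sum_{j\ge 0:\,2^j<n}w_j^{-1}.$$
If $J(n)\to\infty$, then $V_J(n)=o(\sqrt n)$.

**Theorem 1** *Fix a favorable wheel $p$.*

*(a) For each cost factor $J$, some strategy depending on $p$ has $R_n(p)=O(\sqrt nJ(n))$ and $s_n(p)=O(V_J(n))$.*

*(b) There is $c>0$ such that, whenever $1\le V\le c\sqrt n$, every strategy with $\max_{i\le n}s_i(p)\le V$ has $R_n(p)\ge cn/V$.*

Proof. (a) Sit out the first spin. Let session $j\ge0$ consist of spins $2^j+1,\ldots,2^{j+1}$, with Kelly's bet and quota $(\phi^*(p)-w_j)_+$. By lemma 1, any initial part of this session has standard deviation at most $A/w_j$ and regret at most $2^jw_j+A/w_j=O(2^{j/2}J_j)$. Now sum over $2^j<n$.

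(b) Take a block of $T$ consecutive spins among the first $n$. Let $Y$ and $Y^*$ be the log gains on this block of the strategy and of Kelly's bet, and put $Z=Y^*-Y$. Applying (2) spin by spin gives $Ee^{-Z}\le1$. So the negative part of $Z$ has mean at most 1, and $E|Z-EZ|\le2E|Z|\le2EZ+4$.

Since $\sigma(p)>0$, the central limit theorem gives $c_1>0$ with $E|Y^*-EY^*|\ge c_1\sqrt T$ for all $T$. Also $E|Y-EY|\le2V$. Therefore
$$c_1\sqrt T\le2V+2EZ+4 .$$
With $T=\lceil(8V/c_1)^2\rceil$, each block adds $EZ\ge V$ to the regret. For small $c$ we have $T\le n$, and then $R_n\ge\lfloor n/T\rfloor V\ge cn/V$. ∎

Thus on a known favorable wheel, variance $o(n)$ is compatible with regret $O(\sqrt nJ(n))$ exactly when $J(n)\to\infty$. None of the growth rate has to be given up.

## 3 Moments of $C_n$ and of $\ln C_n$.

From now on the wheel is unknown. We first show that the exponential rates of the mean and higher moments of $C_n$ cannot be changed. Asymptotic optimality forces them to be as large as the rules of the game permit.

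**Theorem 2** *For every asymptotically optimal strategy, every wheel $p$, and every $\lambda\ge1$,*
$$\lim_{n\to\infty}(E_pC_n^\lambda)^{1/n}=\max\{1,\ \max_kp_k(M_k+1)^\lambda\}.$$

Proof. The $\lambda$th moment of the return on one spin is convex in the bet. It is therefore largest when everything is withheld or everything is placed on one cell. This gives the upper bound.

For any wheel $x$, a change of measure and Jensen's inequality give
$$\frac1n\ln E_pe^{\lambda L_n}\ge\frac{\lambda m_n(x)}n-\sum_kx_k\ln\frac{x_k}{p_k}\ \longrightarrow\ \lambda\phi^*(x)-\sum_kx_k\ln\frac{x_k}{p_k}.$$
The limit is nonnegative for $x=p$. By (1), it tends to $\ln(p_k(M_k+1)^\lambda)$ as $x_k\to1$. ∎

We therefore measure variability on the log scale. Let $\hat p$ be the posterior mean from $N\ge1$ spins under a fixed Dirichlet prior. It differs from the observed frequencies by $O(1/N)$, and its entries are at least $c/N$. So Hoeffding's inequality and (1) give
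$$P_p(|\hat p-p|\ge y)\le Ae^{-cNy^2}\quad(y>0),\qquad|\ln W_k(\hat p)|\le A\ln(N+1). \tag{4}$$

On spin $i$ the Bayes strategy places Kelly's bet for the current posterior mean $\hat p_i$. The next lemma confirms the log-normal shape seen in Klotz's simulation.

**Lemma 2** *For the Bayes strategy, $s_n(p)/\sqrt n\to\sigma(p)$ uniformly on compact subsets of $\mathcal P$. For each wheel, $(L_n-n\phi^*(p))/\sqrt n\to\mathcal N(0,\sigma^2(p))$ in distribution.*

Proof. Let $L_n^*$ be the log gain of Kelly's bet for $p$, a sum of independent and identically distributed terms. It suffices to show $E(L_n-L_n^*)^2=o(n)$, uniformly on compact sets.

Put $\delta_{ik}=\ln W_k(\hat p_i)-\ln W_k(p)$ and $\delta_i=\max_k|\delta_{ik}|$. Continuity of $W$ and (4) give $E\delta_i^4\to0$ uniformly. So the martingale part of $L_n-L_n^*$ has variance $o(n)$.

The conditional mean of the $i$th increment is $\mu_i=\sum_kp_k\delta_{ik}$. By optimality, $\mu_i\le0\le\sum_k\hat p_{ik}\delta_{ik}$, and hence $|\mu_i|\le|\hat p_i-p|\,\delta_i$. Thus $(E\mu_i^2)^{1/2}=o(i^{-1/2})$, and these terms sum to $o(\sqrt n)$. ∎

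## 4 The Frontier for Unknown $(p_1,p_2,\ldots,p_K)$.

Let $v\ge0$ be a continuous function on $\mathcal P$. Say that a strategy has *volatility at most $v$* if, for every compact $F\subset\mathcal P$,
$$\limsup_{n\to\infty}\ \sup_{p\in F}\big[s_n(p)/\sqrt n-v(p)\big]\le0. \tag{5}$$
Define
$$g_v(p)=\inf\Big\{\phi^*(x(0))+\int_0^1v(x(y))\,\|x'(y)\|_{x(y)}\,dy\Big\}, \tag{6}$$
where the infimum is over piecewise smooth paths in $\mathcal P$ with $x(1)=p$. We show that $g_v$ is the best growth rate under (5).

Constant paths give $0\le g_v\le\phi^*$. By joining paths, the values of $g_v$ at the two ends of any path differ by at most the integral in (6) along it. In particular, $g_v$ is bounded and locally Lipschitz.

**Lemma 3** *For every strategy, every $n$, and every piecewise smooth path in $\mathcal P$,*
$$m_n(x(1))-m_n(x(0))\le\sqrt n\int_0^1s_n(x(y))\,\|x'(y)\|_{x(y)}\,dy. \tag{7}$$
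*Also, for any two wheels,*
$$m_n(x)-m_n(p)\le s_n(p)\big(e^{n\|x-p\|_p^2}-1\big)^{1/2}. \tag{8}$$

Proof. These are the two classical inequalities named in section 1. The derivative of $m_n(x(y))$ is the covariance of $L_n$ with the score, whose variance is $n\|x'\|_x^2$. The left side of (8) is the covariance under $p$ of $L_n$ with the likelihood ratio, whose variance is $(1+\|x-p\|_p^2)^n-1$. Apply Cauchy–Schwarz to each. ∎

For the construction, $\hat p$ will be the posterior mean for the uniform prior.

**Lemma 4** *Let $F\subset\mathcal P$ be compact and $0<w\le1$. Compute $\hat p$ from $N$ spins. On later spins, play a session with Kelly's bet for $\hat p$ and a quota $a=a(\hat p)$ satisfying $0\le a\le(\phi^*(\hat p)-2w)_+$. Then for all $p\in F$ and all $t$,*
$$E_p(G_t-at)^2\le Aw^{-2}+At^2\ln^2(N+1)\,e^{-cNw^2}.$$

Proof. Let $b>0$ be the least cell probability occurring in $F$. Let $B$ bound $|\ln W_k(x)|$ over wheels $x$ with all entries at least $b/2$.

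If $|\hat p-p|\le w\min(b/2,1/B)$, the log return of the bet is bounded by $B$, and its mean is
$$p\cdot\ln W(\hat p)\ge\phi^*(\hat p)-B|\hat p-p|\ge\phi^*(\hat p)-w.$$
So lemma 1 applies conditionally on $\hat p$. By (4), the opposite event has probability at most $Ae^{-cNw^2}$, and on it $|G_t-at|\le At\ln(N+1)$. ∎

**Lemma 5** *For compact $F\subset\mathcal P$, and $\hat p$ computed from $N$ spins,*
$$\limsup_{N\to\infty}\ \sup_{p\in F}\big[N\,\mathrm{Var}_p\,g_v(\hat p)-v^2(p)\big]\le0.$$

Proof. Otherwise the bracket exceeds a fixed positive number along a subsequence of wheels $p_N\to p\in F$. On the space $\sum z_k=0$ put
$$h_N(z)=\sqrt N\big[g_v(p_N+z/\sqrt N)-g_v(p_N)\big].$$
Using straight paths, $|h_N(z)-h_N(z')|\le(v(p)+o(1))\|z-z'\|_p$ uniformly on bounded sets. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a function $h$ with Lipschitz constant $v(p)$.

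Under $p_N$, the vector $Z_N=\sqrt N(\hat p-p_N)$ converges in distribution to a vector $Z$ that is standard normal for the norm $\|\cdot\|_p$. Since $g_v$ is bounded and Lipschitz near $F$, we have $|h_N(Z_N)|\le A|Z_N|$, which has bounded fourth moments by (4). Hence
$$N\,\mathrm{Var}\,g_v(\hat p)=\mathrm{Var}\,h_N(Z_N)\to\mathrm{Var}\,h(Z).$$
By the Gaussian Poincaré inequality (Chen (1982)), a Lipschitz function of a standard normal vector has variance at most its squared Lipschitz constant. So the limit is at most $v^2(p)$, a contradiction. ∎

Together these lemmas give the frontier.

**Theorem 3** *Let $v\ge0$ be continuous on $\mathcal P$.*

*(a) Every strategy with volatility at most $v$ has $\limsup m_n(p)/n\le g_v(p)$ on every wheel.*

*(b) There is one strategy with volatility at most $v$ for which $m_n(p)/n\to g_v(p)$ on every wheel.*

Proof. (a) Divide (7) by $n$ and use $m_n(x(0))\le n\phi^*(x(0))$. The range of a path is compact, so (5) applies to it. Let $n\to\infty$ and take the infimum over paths.

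(b) Divide the spins into sessions of lengths $\ell_j=\lceil\sqrt j\,\rceil$, and sit out the first. For session $j\ge2$, compute $\hat p^{(j)}$ from session $j-1$ alone. Use Kelly's bet for $\hat p^{(j)}$ with quota
$$a_j=\big(g_v(\hat p^{(j)})-2\ell_j^{-1/4}\big)_+.$$
Write the log gain of the session as $\ell_ja_j+U_j$. The estimates below are uniform on a given compact set, and sums run over the sessions $j\ge2$ completed by time $n$.

Since $g_v\le\phi^*$, lemma 4 applies with $w=\ell_j^{-1/4}$ and gives $EU_j^2\le A\ell_j^{1/2}$. The variable $U_j$ depends only on sessions $j-1$ and $j$. Therefore
$$\mathrm{Var}\sum U_j\le3A\sum\ell_j^{1/2}=o(n),\qquad E\sum U_j=o(n).$$
The unfinished session has $O(n^{1/3})$ spins, so by (4) it changes $L_n$ by $O(n^{1/3}\ln n)=o(\sqrt n)$.

It remains to consider $\sum\ell_ja_j$. Its mean is $ng_v(p)+o(n)$, because $Ea_j\to g_v(p)$. The $a_j$ are independent, and taking a positive part does not increase variance. By lemma 5 and $\ell_j/\ell_{j-1}\to1$,
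$$\mathrm{Var}\sum\ell_ja_j\le\sum\frac{\ell_j^2}{\ell_{j-1}}\big(v^2(p)+o(1)\big)=nv^2(p)+o(n).$$
The triangle inequality for standard deviations finishes the proof. ∎

**Corollary 1** *(a) For $0\le f\le1$, the largest growth rate with volatility at most $f\sigma$ is $g_{f\sigma}=f\phi^*$.*

*(b) If an asymptotically optimal strategy has volatility at most a continuous function $v$, then $v\ge\sigma$ everywhere. The Bayes strategy attains $v=\sigma$.*

Proof. (a) By (3), every path ending at $p$ has $\int\sigma(x)\|x'\|_x\,dy\ge\phi^*(p)-\phi^*(x(0))$. Hence $g_{f\sigma}\ge f\phi^*$.

For the reverse inequality, take $W=W(p)$, $\gamma_0$ and $q$ from (1), and define
$$x_k(y)=q_kW_k^y/\psi(y),\qquad\psi(y)=\sum_kq_kW_k^y .$$
This path runs from $q$ to $p$. Put $\gamma_0'=\gamma_0^y/\psi(y)$ and $\gamma'_k=q_k(W_k^y-\gamma_0^y)/\psi(y)$. These numbers are nonnegative and sum to 1. Since $q_k(M_k+1)=1$ whenever $W_k>\gamma_0$, the bet $\gamma'$ has factors $W_k^y/\psi(y)=x_k(y)/q_k$. By (2) and Jensen's inequality it is optimal for $x(y)$, so
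$$W_k(x(y))=W_k^y/\psi(y).$$
In particular $\phi^*(q)=0$. Moreover $x_k'=x_k(\ln W_k-x\cdot\ln W)$, which is the direction of equality in (3) for $y>0$. Thus $\int\sigma(x)\|x'\|_x\,dy=\phi^*(p)$ along this path, and $g_{f\sigma}(p)\le f\phi^*(p)$.

(b) Theorem 3 forces $g_v=\phi^*$. The derivative of $\phi^*$ in any direction $u$ is then at most $v(p)\|u\|_p$, and the case of equality in (3) gives $\sigma(p)\le v(p)$. The last assertion is lemma 2. ∎

## 5 An Example.

Take the wheel simulated by Klotz, with $p_1=1/30$, the other 37 cells equally likely, and $M_k=35$. Kelly's bet puts $1/175$ of the capital on cell 1, which gives $\phi^*\doteq0.000538$ and $\sigma\doteq0.0338$. Table 1 compares the limits of $s_n/(\sigma\sqrt n)$ and $m_n/(n\phi^*)$.

Table 1. Variability and growth relative to Kelly's bet.

| Strategy | Standard deviation | Growth |
|---|---|---|
| $p$ known, half of Kelly's stake | 0.52 | 0.76 |
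| $p$ known, theorem 1 with $J\to\infty$ | 0 | 1 |
| $p$ unknown, Bayes strategy | 1 | 1 |
| $p$ unknown, best with volatility at most $0.52\sigma$ on all wheels | at most 0.52 | 0.52 |

Inequality (7) also applies at a finite horizon. Let $x_1$ run from $1/36$ to $1/30$, with the other cells equal. The first wheel of this path is not favorable, and the length of the path is $2(\arcsin\sqrt{1/30}-\arcsin(1/6))\doteq0.0323$. So every strategy satisfies
$$m_{2000}(p)\le1.45\,\max_y s_{2000}(x(y)).$$

Finally, theorem 2 gives $(EC_n)^{1/n}\to1.2$ and $(EC_n^2)^{1/n}\to43.2$ for every asymptotically optimal strategy. The values for Kelly's bet are $1.00114$ and $1.00365$. Simulation does not reveal this difference. For the uniform prior and $n=5000$, table 2 of [14] reports a sample mean of 0.00. Yet the single outcome in which cell 1 always occurs shows, by (1), that
$$EC_{5000}\ge C_0\,(1.2)^{5000}\Big/\binom{5037}{37}>10^{300}\,C_0 .$$

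## 6 Steady Play on Almost Every Wheel.

We now drop the uniformity in (5) and allow a null set of exceptional wheels. What can be done depends on the series
$$\sum_n\frac{\sqrt{\ln J(n)}}{nJ(n)}. \tag{9}$$
The function $\sqrt{\ln J}/J$ decreases for $J\ge e$. By Cauchy condensation, (9) converges if and only if $\sum_j\sqrt{\ln J_j}/J_j$ does.

The idea of the lower bound is as follows. Small regret makes $m_n$ rise at nearly the slope of $n\phi^*$, while small variance makes it rise more slowly. It must catch up inside gaps of the set where both properties hold. The next lemma measures the room these gaps need.

**Lemma 6** *Let $J$ be a cost factor, let $\theta>1$ and $A_0>0$, and let $H$ be a compact set of real numbers with measure $|H|>0$. Suppose that for every large $j$ there is a function $h_j$ on $H$ such that*
$$\theta z-A_0J_j\le h_j(y')-h_j(y)\le(e^{z^2}-1)^{1/2},\qquad z=2^{j/2}(y'-y), \tag{10}$$
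*for all $y<y'$ in $H$. Then (9) converges.*

Proof. Fix $1<\theta_0<\theta$, and choose $z_0>0$ so that $(e^{z^2}-1)^{1/2}\le\theta_0z$ for $0\le z\le z_0$. A *gap* is a bounded component $I$ of the complement of $H$. Put $z_j(I)=2^{j/2}|I|$, and call $I$ *wide* at stage $j$ if $z_j(I)>z_0$.

Given $y<y'$ in $H$, move from $y$ to $y'$ by the following rule. Go to the farthest point of $H$, not beyond $y'$, within distance $z_02^{-j/2}$ to the right. If this makes no progress, the current point is the left end of a wide gap, and we cross that gap. Any two successive moves either reach $y'$ or advance by more than $z_02^{-j/2}$, so the process ends.

Apply the upper bound in (10) to each move, and the lower bound to the whole interval. This gives
$$\theta z-A_0J_j\le\theta_0z+\sum_{I\subset[y,y'],\ I\text{ wide}}e^{z_j(I)^2/2}.$$
Let $D=(A_0+1)/(\theta-\theta_0)$. If $y'-y\ge Dw_j$, then $z\ge DJ_j$ and the last sum is at least $J_j$. Hence
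$$\sum_{I\subset[y,y'],\ I\text{ wide}}\min\{1,\ e^{z_j(I)^2/2}/J_j\}\ge1. \tag{11}$$

Now start at $y_0=\min H$, and let $y_{i+1}$ be the first point of $H$ at or beyond $y_i+Dw_j$, for as long as there is one. The intervals $[y_i,y_i+Dw_j)$ cover $H$, so there are at least $|H|/(Dw_j)$ points $y_i$. Since $w_j\to0$, for large $j$ we obtain at least $|H|/(2Dw_j)$ nonoverlapping intervals $[y_i,y_{i+1}]$ satisfying (11).

Put $\lambda_j=\sqrt{\ln J_j}$. Add these instances of (11) and multiply by $\lambda_j2^{-j/2}$ to get
$$\frac{|H|}{2D}\,\frac{\lambda_j}{J_j}\le\sum_{I\text{ wide}}|I|\,b_j(I),\qquad b_j(I)=\frac{\lambda_j}{z_j(I)}\min\{1,\ e^{z_j(I)^2/2}/J_j\}. \tag{12}$$

Fix a gap $I$. We bound the sum of $b_j(I)$ over the large stages at which $I$ is wide, by considering two cases.

If $z_j(I)\le\lambda_j$, then $b_j(I)\le\lambda_jJ_j^{-1/2}/z_j(I)\le1/z_j(I)$. The numbers $z_j(I)$ grow by the factor $\sqrt2$ at each stage, so these terms total at most $1/(z_0(1-2^{-1/2}))$.

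If $z_j(I)>\lambda_j$, then $b_j(I)\le\lambda_j/z_j(I)<1$. Because $J_{j+1}\le\sqrt2J_j$ and $\lambda_j\ge1$, we have $\lambda_{j+1}^2\le\frac32\lambda_j^2$. So $\lambda_j/z_j(I)$ is multiplied by at most $\sqrt3/2$ at each stage, and these terms total at most $1/(1-\sqrt3/2)$.

Neither bound depends on $I$, and $\sum_I|I|$ is finite. Summing (12) over large $j$ therefore gives $\sum_j\lambda_j/J_j<\infty$. ∎

**Theorem 4** *Let $J$ be a cost factor.*

*(a) If (9) converges, there is a strategy with $R_n(p)=O(\sqrt nJ(n))$ on every wheel, and with*
$$s_n(p)=O(V_J(n))=o(\sqrt n)$$
*on almost every wheel. In particular it is asymptotically optimal.*

*(b) If (9) diverges, then for every strategy, almost every wheel with $R_n(p)=O(\sqrt nJ(n))$ satisfies*
$$\limsup_{n\to\infty}s_n(p)/\sqrt n\ge\sigma(p). \tag{13}$$

*(c) For every asymptotically optimal strategy, (13) holds outside a set of first category. So the exceptional set in (a) cannot be empty.*

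*The constants in the $O$ terms may depend on $p$.*

Proof. (a) Sit out the first spin, and let session $j\ge0$ consist of spins $2^j+1,\ldots,2^{j+1}$. Compute $\hat p$ from the first $2^j$ spins. Use Kelly's bet for $\hat p$ with the rounded quota
$$a_j=Q_j(\phi^*(\hat p)),\qquad Q_j(y)=w_j\big(\lfloor y/w_j\rfloor-2\big)_+ .$$
Any fixed number of early sessions changes $L_n$ by a bounded amount, so we consider only large $j$.

The terms $\sqrt{\ln J_j}/J_j$ are nonincreasing and summable. They are therefore $o(1/j)$, and $J_j\ge j$ for large $j$. Since $2^jw_j^2=J_j^2$, the second term in lemma 4 is bounded, and
$$E(G_t-a_jt)^2\le Aw_j^{-2}\qquad(t\le2^j). \tag{14}$$
Let $e_j=|\phi^*(\hat p)-\phi^*(p)|$. As $\phi^*$ is bounded and locally Lipschitz, (4) gives
$$P(e_j\ge y)\le Ae^{-c2^jy^2}. \tag{15}$$
We have $a_j\ge\phi^*(p)-e_j-3w_j$. By (14) and (15), any initial part of session $j$ has regret $O(2^{j/2}J_j)$. Summing over $2^j<n$ proves the bound on $R_n$.

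For the variance, let $d_j(y)$ be the distance from $y$ to $\{w_j,2w_j,\ldots\}$. Call $y\ge0$ *good* if, for every positive integer $\kappa$,
$$d_j(y)\ge\kappa\,2^{-j/2}\sqrt{\ln J_j}\qquad\text{for all large }j.$$
In a bounded interval, the numbers violating this inequality for given $\kappa$ and $j$ have measure $O(\sqrt{\ln J_j}/J_j)$. By the Borel–Cantelli lemma, almost every $y$ is good. The number 0 is good as well, since $d_j(0)=w_j$ and $J_j\to\infty$.

On the favorable wheels, $\phi^*$ is continuously differentiable with nonzero derivative, by the case of equality in (3). It can thus be used locally as a coordinate, so inverse images of null sets are null there. Hence $\phi^*(p)$ is good for almost every wheel.

Fix such a wheel, and let $a_j^\circ=Q_j(\phi^*(p))$, which is not random. Always $|a_j-a_j^\circ|\le e_j+w_j$, and $a_j=a_j^\circ$ unless $e_j\ge d_j(\phi^*(p))$. Taking $\kappa$ large in (15), this event has probability at most $AJ_j^{-8}$. Also $E(e_j+w_j)^4\le Aw_j^4$. Cauchy–Schwarz now gives
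$$2^j\,(\mathrm{Var}\,a_j)^{1/2}\le A2^jw_jJ_j^{-2}=A/w_j .$$
With (14), any initial part of session $j$ has standard deviation at most $A/w_j$. Summing gives $s_n(p)=O(V_J(n))$.

(b) For rationals $0<v<v'$ and positive integers $n_0$, $A_1$, define
$$\mathcal E=\{p:\ \sigma(p)\ge v',\ \ s_n(p)\le v\sqrt n\ \text{ for all }n\ge n_0\},$$
$$\mathcal E'=\{p\in\mathcal E:\ R_n(p)\le A_1\sqrt nJ(n)\ \text{ for all }n\ge n_0\}.$$
These sets are closed in $\mathcal P$. The countably many sets $\mathcal E$ cover the wheels where (13) fails, so it suffices to show that each $\mathcal E'$ is null.

Suppose one is not. Choose $p^\circ\in\mathcal E'$ such that every neighborhood of $p^\circ$ meets $\mathcal E'$ in positive measure. Since $\sigma(p^\circ)>v$, the case of equality in (3) and continuity provide a direction $u$, a number $\tau>v$, and a closed ball $\mathcal B\subset\mathcal P$ about $p^\circ$ with
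$$\|u\|_p\le1,\qquad u\cdot\ln W(p)\ge\tau\qquad(p\in\mathcal B). \tag{16}$$
By Fubini's theorem there is a line $x(y)=x(0)+yu$ for which the compact set $H=\{y:x(y)\in\mathcal E'\cap\mathcal B\}$ has positive measure.

Let $y<y'$ belong to $H$, and let $n\ge n_0$. By (16), $\phi^*(x(y'))-\phi^*(x(y))\ge\tau(y'-y)$. Using $0\le R_n\le A_1\sqrt nJ(n)$ on the left and (8) on the right,
$$\tau n(y'-y)-A_1\sqrt nJ(n)\le m_n(x(y'))-m_n(x(y))\le v\sqrt n\,\big(e^{n(y'-y)^2}-1\big)^{1/2}.$$
For $n=2^j$ this is (10), with $h_j(y)=m_n(x(y))/(v\sqrt n)$, $\theta=\tau/v$ and $A_0=A_1/v$. Lemma 6 makes (9) converge, a contradiction.

(c) Suppose one of the closed sets $\mathcal E$ has an interior point. Then it contains a ball on which (16) holds for some $u$ and some $\tau>v$. For a segment from $p$ to $p+yu$ in this ball, with $y>0$, inequality (7) gives $m_n(p+yu)-m_n(p)\le nvy$ for $n\ge n_0$. Asymptotic optimality then gives $\phi^*(p+yu)-\phi^*(p)\le vy$, contrary to (16).

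So each $\mathcal E$ is nowhere dense. The favorable wheels form a nonempty open set, and by Baire's theorem some of them satisfy (13). ∎

**Corollary 2** *(a) A strategy with regret $O(\sqrt n\,\ln n\,(\ln\ln n)^\beta)$ on every wheel and $\mathrm{Var}_pL_n=o(n)$ on almost every wheel exists if and only if $\beta>3/2$.*

*(b) For $0<\eta<1/2$, some strategy has regret $O(n^{1-\eta})$ on every wheel and $s_n(p)=O(n^\eta)$ on almost every wheel. On a favorable wheel, no strategy with this regret has $s_n(p)=o(n^\eta)$, even if $p$ is known.*

Proof. For (a), take $J(n)=\ln n\,(\ln\ln n)^\beta$ for large $n$. The terms of (9) are then asymptotic to $(\ln\ln n)^{1/2-\beta}/(n\ln n)$, and $\sigma>0$ on a set of positive measure. For (b), take $J(n)=n^{1/2-\eta}$ for large $n$ in theorem 4(a), and use theorem 1(b) for the last assertion. ∎

## 7 Practical Considerations.

Our variances are taken over repetitions of the whole experiment on one wheel, as in Klotz's simulations. They include the variation caused by learning. A gambler who clocks the wheel first and counts only the later spins is solving a different problem.

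The quota strategies assume divisible stakes, no table limit, and permission to sit out spins. They were designed for simple proofs, and we make no claim about their performance over a few thousand spins. The convergence in theorem 4(a) cannot be locally uniform, by corollary 1.

The lower bounds hold for all strategies, so they remain valid when house rules restrict the available bets. Inequality (7) holds at every horizon.

## 8 Conclusions.

Among asymptotically optimal strategies, the Bayes strategy has the least volatility in the locally uniform sense (5). Reducing that volatility by a common factor on all wheels reduces the best growth rate by the same factor. The favorable exchange offered by fractional Kelly betting therefore depends on knowing the wheel.

If a null set of wheels is excused and uniformity is not required, the variance of log capital can be made $o(n)$ with no loss of growth rate. On a known favorable wheel, any cost factor tending to infinity pays for this. On an unknown wheel, the cost factor must make the series (9) converge. The exponential rates of the mean and higher moments of capital itself are the same for every asymptotically optimal strategy.
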